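# Local Practical Synchronization of Heterogeneous Underactuated Agents on Compact Manifolds by Static Rank-deficient Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong diffusive coupling makes heterogeneous agents nearly agree when the coupling matrix is positive definite. We show that, for state-dependent coupling, full rank can be replaced by controllability. Let the agents evolve on a compact manifold and share independent input vector fields that satisfy the Lie algebra rank condition. Then one smooth, static, time-invariant diffusive law keeps their full states within $O(k^{-1/3})$ of each other after a transient, where $k$ is the coupling gain. This holds for arbitrary bounded drifts on every connected undirected graph, provided the initial disagreement is below a threshold independent of $k$. For a given coupling, a curvature condition is necessary and sufficient for this rate. When the drifts differ persistently in the unactuated directions, the exponent is sharp, and no control law reaches the same accuracy with inputs of smaller order. We also find the strong-coupling limit when the initial disagreement and the unactuated heterogeneity are $O(k^{-1/2})$. It is the blended dynamics corrected by a curvature force, which survives although the disagreement vanishes.

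## 1 Introduction

Consider $N\ge2$ agents

$$\dot x_i=f_i(t,x_i)+G(x_i)u_i,\qquad i=1,\dots,N, \tag{1}$$

connected by the diffusive law

$$u_i=kR_i\,G(x_i)^T\sum_{j}\alpha_{ij}(x_j-x_i). \tag{2}$$

The state $x_i$ lies on an $m$-dimensional submanifold $M\subset\mathbb R^n$. The columns $g_1,\dots,g_p$ of $G$ are input vector fields common to all agents. The drifts $f_i$ differ between agents, may contain disturbances, and are unknown to the designer. The $\alpha_{ij}$ are edge weights, the $R_i\in\mathbb R^{p\times p}$ are constant positive definite matrices, and $k>0$ is the coupling gain. The coupling matrix $B_i=GR_iG^T$ is *rank-deficient* when $p<m$. Here the rank counts inputs; neighbors exchange their full states.

Lee and Shim [1] determined the limit $k\to\infty$ for constant rank-deficient $B_i$. The limit, called the blended dynamics, averages the drifts in the directions that all agents actuate. If the $B_i$ have a common kernel, the components in that kernel remain private, and whether they synchronize depends on the drifts. Nonlinear coupling is the first problem left open in [1]. For wheeled vehicles and underactuated rigid bodies it cannot be avoided, because the input directions turn with the state.

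Our question is which underactuated agents can be made to agree in *all* coordinates, whatever their drifts, by increasing $k$ in a law of the form (2). We measure disagreement by

$$\rho(x):=\Big(\sum_{i<j}\alpha_{ij}\|x_i-x_j\|^2\Big)^{1/2}.$$

**Definition 1.** The coupling (2) is *locally synchronizing with exponent* $\theta>0$ if, for every connected undirected graph and all $R_i$, there is $\rho_0>0$ with the following property. For each $F>0$ there are $C$ and $k^*$ such that

$$\limsup_{t\to\infty}\rho(x(t))\le Ck^{-\theta}$$

whenever $k\ge k^*$, all $\|f_i\|\le F$, and $\rho(x(0))<\rho_0$.

Some restriction on the initial state is unavoidable. If $M$ is compact and $f_i=0$, a maximizer of $\rho$ is an equilibrium for every $k$.

The designer is free to choose how the state space is embedded in $\mathbb R^n$, that is, which signal the agents exchange. Our main result, Theorem 1, says that on a compact manifold the Lie algebra rank condition guarantees an embedding with exponent $1/3$. Thus two inputs can suffice in any dimension, and the exponent does not depend on how many brackets are needed.

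The mechanism is collective motion. A disagreement in an unactuated direction cannot be corrected directly. If that direction is curved, however, the disagreement pushes the whole group along a path on which it shrinks. We characterize the couplings for which this works at rate $k^{-1/3}$ (Theorem 2), prove matching lower bounds (Theorem 3), and compute the effect of the push on the blended dynamics (Theorem 4).

The averaging principle for strongly coupled heterogeneous agents was developed in [2, 3, 1]. It has since been extended to directed graphs [4], communication delays [5] and discrete time [6]. Riemannian designs for synchronizing identical agents [7, 8] rest on a metric that the input fields preserve, at least approximately, together with a condition on the drift. We need the inputs to change the metric, and in exchange the drifts need only be bounded. Coupling by chordal distance on manifolds is standard [9].

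For nonholonomic agents, Brockett's obstruction [10] has motivated time-varying and discontinuous protocols [11, 12]. Smooth time-invariant laws are known for special vehicles such as unicycles [13]. For a single controllable driftless system, time-varying feedback gives asymptotic stabilization [14], and dynamic feedback gives practical stabilization under perturbations [15]. We know of no earlier static diffusive law that covers all bracket-generating agents on compact manifolds and arbitrary bounded drifts.

The proof of Theorem 1 uses three known ideas. Generic nonvanishing feedback makes the linearization controllable along every trajectory, as shown by Coron [16]; we prove the version needed. An inverse controllability Gramian gives a control contraction metric in the sense of [17]. Nash's theorem [18] turns that metric into an embedding. The extra force in Theorem 4 is a dissipative analogue of the one that arises under a strong constraining potential [19].

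Section 2 introduces the curvature condition, and Section 3 states the theorems. Special cases and applications follow in Sections 4 and 5. The theorems are proved in the Appendix.

*Notation.* The graph Laplacian is $\mathcal L$, and $\lambda_2$ is its second smallest eigenvalue. We write $(\mathcal Ly)_i=\sum_j\alpha_{ij}(y_i-y_j)$ also for vector-valued $y_i$. The derivative of a map $F$ at $x$ in the direction $v$ is $DF(x)[v]$. Smooth means $C^\infty$, and manifolds have no boundary.

## 2 Curvature of the Coupling

### 2.1 Preliminaries

The following assumptions hold throughout.

**Assumption 1.** The graph is undirected and connected, with $\alpha_{ij}=\alpha_{ji}\ge0$.

**Assumption 2.** Either $M$ is a compact smooth submanifold of $\mathbb R^n$, or $M=\mathbb R^n$ and $G$ is periodic with respect to a full-rank lattice. The fields $g_1,\dots,g_p$ are smooth, tangent to $M$, and linearly independent at every point. The drifts are tangent to $M$, bounded, piecewise continuous in $t$, and Lipschitz in $x$.

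Put $w_i:=G(x_i)^T(\mathcal Lx)_i$, so that $u_i=-kR_iw_i$. Let $\beta$ be the smallest eigenvalue among the $R_i$. Along (1)–(2),

$$\frac12\frac{d}{dt}\rho^2=\sum_{i<j}\alpha_{ij}(x_i-x_j)^T\big(f_i(t,x_i)-f_j(t,x_j)\big)-k\sum_iw_i^TR_iw_i. \tag{3}$$

The unactuated directions at $x$ form the space

$$K(x):=\{v\in T_xM:\ G(x)^Tv=0\}.$$

Let $Q(x)$ be the orthogonal projection of $\mathbb R^n$ onto $K(x)$.

### 2.2 The Curvature Condition

Define the $\mathbb R^p$-valued quadratic form

$$\kappa_x(v):=-(DG(x)[v])^Tv,\qquad v\in T_xM.$$

If a curve $x(t)$ has its velocity in $K$ at all times, differentiating $G^T\dot x=0$ gives $G^T\ddot x=\kappa_x(\dot x)$. Hence $\kappa$ measures how the unactuated directions bend toward the actuated ones. Also, if two agents separated by a small $v$ apply the same input $a$, then $\|v\|^2$ changes at the rate $-2a^T\kappa_x(v)$ to leading order.

**Condition (C).** For each $x\in M$ there is $a\in\mathbb R^p$ such that $a^T\kappa_x(v)>0$ for all nonzero $v\in K(x)$.

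**Proposition 1.** *Under (C), there are $r,c>0$, depending only on $M$ and $G$, such that every configuration of diameter at most $r$ satisfies*

$$\sum_i\|w_i\|^2\ge\frac{c^2}{N}\rho^4. \tag{4}$$

*Proof.* Fix $x_0\in M$ and take $a_0$ from (C). The form $\|G(x_0)^Tv\|^2$ on $T_{x_0}M$ has kernel $K(x_0)$. By Finsler's lemma, there is $\chi>0$ such that $a_0^T\kappa_{x_0}(v)+\chi\|G(x_0)^Tv\|^2$ is positive definite on $T_{x_0}M$. Set

$$a(x):=a_0-\chi G(x_0)^T(x-x_0),\qquad V(x):=G(x)a(x).$$

Then $v^TDV(x_0)[v]$ is the negative of this positive definite form. The directions of chords of $M$ approach $T_{x_0}M$ as their endpoints approach $x_0$. After rescaling $a$, we therefore have, on a neighborhood of $x_0$ in $M$,

$$\|a\|\le1,\qquad (x-y)^T(V(x)-V(y))\le-c\|x-y\|^2$$

for some $c>0$.

Finitely many such neighborhoods cover $M$, together with their lattice translates in the periodic case. Take the smallest $c$ and a Lebesgue number $r$ of the cover. A configuration of diameter at most $r$ lies in one of the neighborhoods, and there

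$$c\rho^2\le-\sum_{i<j}\alpha_{ij}(x_i-x_j)^T(V(x_i)-V(x_j))=-\sum_iw_i^Ta(x_i)\le\sqrt N\,\|w\|.\qquad\square$$

## 3 Synchronization and Emergent Behavior

Vector fields are *bracket generating* if they and their iterated Lie brackets span every tangent space.

**Theorem 1.** *Let $g_1,\dots,g_p$ be smooth, pointwise independent and bracket generating on a compact manifold $\mathcal M$. Then there are $n$ and a smooth embedding $h:\mathcal M\to\mathbb R^n$, depending only on these fields, for which (C) holds on $M=h(\mathcal M)$. Consequently, the law*

$$u_i=kR_i\big(Dh(x_i)G(x_i)\big)^T\sum_j\alpha_{ij}\big(h(x_j)-h(x_i)\big), \tag{5}$$

*which is (2) in the coordinates $h(x_i)$, is locally synchronizing with exponent $1/3$.*

The next theorem gives the estimate behind this conclusion and its converse.

**Theorem 2.** *The coupling (2) is locally synchronizing with exponent $1/3$ if and only if (C) holds. More precisely:*

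*(a) Assume (C), and put $\rho_0:=r\sqrt{\lambda_2/2}$ and $\gamma:=\beta c^2/N$. Suppose that, for all $t$ and $x$,*

$$\Big(\sum_{i<j}\alpha_{ij}\|f_i(t,x_i)-f_j(t,x_j)\|^2\Big)^{1/2}\le\delta+L\rho(x). \tag{6}$$

*If $b:=(\delta/(\gamma k))^{1/3}+(L/(\gamma k))^{1/2}<\rho_0$ and $\rho(x(0))<\rho_0$, then, for all $t>0$,*

$$\rho(x(t))\le\max\{\rho(x(0)),b\}\quad\text{and}\quad\rho(x(t))\le b+(2\gamma kt)^{-1/2}. \tag{7}$$

*(b) Assume that (C) fails. Then there is a star graph on which, for every large $k$, some drifts bounded by $1$ produce an equilibrium with $c_1k^{-1/4}\le\rho\le c_2k^{-1/4}$. The constants $c_1,c_2>0$ do not depend on $k$.*

Bounded drifts satisfy (6) with $L=0$. Identical Lipschitz drifts satisfy it with $\delta=0$, so their ultimate error is $O(k^{-1/2})$, with no stability assumption on the unactuated dynamics.

**Remark 1.** If $f_i=0$, then (7) shows that the set $\{x_1=\dots=x_N\}$ is locally asymptotically stable for every $k>0$. This does not conflict with [10], since no individual point is asymptotically stabilized. The extension of that obstruction to compact sets [20] requires a nonzero Euler characteristic. A compact $M$ has Euler characteristic zero here, because $g_1$ never vanishes.

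We next show what the accuracy costs. Call the drifts *persistently unmatched* if they are $C^1$ in $(t,x)$ with bounded derivatives and, for some $\delta_0>0$,

$$\sum_i\|Q(x)(f_i-f_1)(t,x)\|^2\ge\delta_0^2\qquad\text{for all }t,x. \tag{8}$$

**Theorem 3.** *For persistently unmatched drifts there are $c_0,c_3,C_0>0$ with the following properties.*

*(a) Let $u$ be any locally integrable input to (1), generated in any way. If $\rho(x(t))\le\eta$ for all large $t$, then*

$$\liminf_{T\to\infty}\frac1T\int_0^T\|u\|\,dt\ge\frac{c_0}{\eta}-1.$$

*(b) If, in addition, $u$ is given by (2), then $\limsup_{T\to\infty}\frac1T\int_0^T\|u\|^2dt\le C_0k\eta$.*

*(c) For $k\ge1$, every solution of (1)–(2) satisfies $\limsup_{t\to\infty}\rho(x(t))\ge c_3k^{-1/3}$.*

Such drifts exist whenever $p<m$: take $N=n+1$, $f_1=0$ and $f_{i+1}=Q(x)e_i$, where $e_i$ is the standard basis. Hence no rank-deficient coupling (2) has an exponent larger than $1/3$.

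Under (C), the law (2) reaches an error $O(k^{-1/3})$ with a mean input $O(k^{1/3})$. By (a), for persistently unmatched drifts this trade-off is optimal up to a constant, even among centralized, dynamic, time-varying and discontinuous controllers.

It remains to describe the motion of the group. Put $\epsilon:=k^{-1/2}$ and let

$$f_i=f_o(t,x)+G(x)\mu_i(t,x)+\epsilon\,d_i(t,x). \tag{9}$$

Here $f_o$ and $d_i$ are tangent to $M$, and $f_o,\mu_i,d_i$ are $C^2$ and bounded together with their first two derivatives. The heterogeneity is thus of order one in the actuated directions and of order $\epsilon$ in the others. Define

$$s:=x_1,\qquad z_i:=\epsilon^{-1}Q(x_1)(x_i-x_1).$$

The *corrected blended dynamics* is

$$\begin{aligned}
\dot{\hat s}&=f_o+G\,\omega,\\
\dot{\hat z}_i&=DQ[\dot{\hat s}]\,\hat z_i+Q\big(Df_o[\hat z_i]+DG[\hat z_i]\,\omega+d_i-d_1\big),\\
\omega&=\Big(\sum_iR_i^{-1}\Big)^{-1}\Big(\sum_iR_i^{-1}\mu_i+\sigma\Big),\qquad
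\sigma=\sum_{i<j}\alpha_{ij}\,\kappa_{\hat s}(\hat z_i-\hat z_j),
\end{aligned} \tag{10}$$

where all coefficients are evaluated at $(t,\hat s)$. Its state space is given by $\hat s\in M$, $\hat z_i\in K(\hat s)$ and $\hat z_1=0$. The term $\sigma$ is the curvature force. Condition (C) is not needed for the next result.

**Theorem 4.** *Let the drifts have the form (9), and start (10) at $(s,z)(0)$.*

*(a) For all $T,\Lambda>0$ there are $C$ and $k^*$ such that, if $k\ge k^*$ and $\rho(x(0))\le\Lambda k^{-1/2}$, then*

$$\|x_i(t)-\hat s(t)\|+\|z_i(t)-\hat z_i(t)\|\le Ck^{-1/2}\qquad\text{for all }i\text{ and }t\in[0,T].$$

*(b) Suppose that $f_o,\mu_i,d_i$ are time-invariant. In the periodic case, suppose also that they are periodic, and take $s$ modulo the lattice. Let $\mathcal A$ be a compact asymptotically stable set of (10), and let $\mathcal C$ be a compact subset of its domain of attraction. For all $\Lambda,\eta>0$ there is $k^*$ such that*

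$$\limsup_{t\to\infty}\operatorname{dist}\big((s,z)(t),\mathcal A\big)\le\eta$$

*whenever $k\ge k^*$, $\rho(x(0))\le\Lambda k^{-1/2}$ and $(s,z)(0)\in\mathcal C$.*

**Remark 2.** If all $d_i$ are equal, the $\hat z_i$ obey one common linear equation $\dot{\hat z}_i=\mathsf A\hat z_i$. The matrix $\Sigma=\sum_{i<j}\alpha_{ij}(\hat z_i-\hat z_j)(\hat z_i-\hat z_j)^T$ then satisfies $\dot\Sigma=\mathsf A\Sigma+\Sigma\mathsf A^T$, and $\sigma$ is linear in $\Sigma$. So $(\hat s,\Sigma)$ solves a closed system that does not involve the graph.

**Remark 3.** Theorem 4 also describes unactuated heterogeneity of order one, on a shorter time scale. For time-invariant $f_i$ with the same regularity, use the time $k^{1/3}t$. The gain becomes $k^{2/3}$, and the drifts take the form (9) with $\epsilon=k^{-1/3}$, $f_o=0$, $\mu_i=0$ and $d_i=f_i$. On this scale the group is driven by the differences $Q(f_i-f_1)$, and the average drift does not appear.

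## 4 Special Cases

### 4.1 Constant or Isometric Input Fields

If $G$ is constant, or more generally if the flows of the $g_l$ are isometries of $M$, then $\kappa=0$ and $\sigma=0$. The input $\omega$ is then the weighted average of the $\mu_i$, as in [1, Section 4]. In this case (C) holds only for $p=m$. If $p=m$, the $\hat z_i$ vanish for any $G$. The curvature force therefore requires both rank deficiency and state dependence.

### 4.2 A Single Input

If $p=1<m$, then (C) fails. Indeed, normalizing $g_1$ to unit length multiplies $\kappa|_K$ by a positive function, and then $\operatorname{div}g_1=-\operatorname{tr}\kappa|_K$. Under (C), this divergence would never vanish. But its integral over a component of $M$, or over a period cell, is zero.

### 4.3 Compact Lie Groups

For invariant systems, Theorem 1 has a converse, proved in Appendix A.2.

**Corollary 1.** *Let $g_1,\dots,g_p$ be independent left-invariant fields on a compact Lie group. There is an embedding $h$ for which (5) is locally synchronizing with exponent $1/3$ if and only if the $g_l$ generate the Lie algebra.*

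### 4.4 Non-identical Input Fields

Agents may have additional inputs of their own. The proof of Theorem 2(a) is unchanged for any bounded Lipschitz coupling matrices $B_i(x)\succeq\beta G(x)G(x)^T$ with ranges tangent to $M$.

Some shared input direction is needed, however. Let agent $i$ use (2) with its own matrix $G_i$ of full column rank $p_i$. Suppose that $\bigcap_i\operatorname{im}G_i(x_0)=\{0\}$ at some $x_0$, and that $\sum_i(m-p_i)>m$. At $(x_0,\dots,x_0)$, the derivative of $x\mapsto(G_i(x_i)^T(\mathcal Lx)_i)_i$ has the adjoint $(\vartheta_i)\mapsto\mathcal L(G_i(x_0)\vartheta_i)$, which is injective. The zero set of this map is thus locally a manifold of dimension $\sum_i(m-p_i)>m$. It contains unsynchronized points arbitrarily near $(x_0,\dots,x_0)$. For $f_i=0$, these are equilibria at every gain.

## 5 Applications

In this section $R_i=I$.

### 5.1 Attitude Synchronization with Two Inputs

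Consider the attitude kinematics

$$\dot A_i=A_i\,[\Omega_i(t)+u_{i1}e_1+u_{i2}e_2]_\times,\qquad A_i\in SO(3),$$

where $[\cdot]_\times$ is the cross-product matrix and the $\Omega_i$ are unknown and bounded. Take $h(A)=AE$ with an invertible $E\in\mathbb R^{3\times3}$. Then (5) involves only relative attitudes:

$$u_{il}=k\sum_j\alpha_{ij}\operatorname{tr}\big(E^T[e_l]_\times^TA_i^TA_jE\big),\qquad l=1,2.$$

The induced metric on body angular velocities is $J=\operatorname{tr}(EE^T)I-EE^T$. Hence $K$ is spanned by $v=A[\nu]_\times E$ with $\nu=J^{-1}e_3$. The identity $[\nu]_\times[e_l]_\times=[\nu\times e_l]_\times+[e_l]_\times[\nu]_\times$ gives

$$\kappa(v)_l=-\nu^TJ(\nu\times e_l)=(\nu\times e_3)^Te_l.$$

So (C) holds exactly when the unactuated axis $e_3$ is *not* an eigenvector of $EE^T$. Every such $E$ gives local practical synchronization about all three axes, with error $O(k^{-1/3})$. With the usual choice $E=I$, bodies that differ by rotations about $e_3$ receive no input at all.

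### 5.2 Vehicles That Stall in Reverse

Describe a unicycle by its heading $\vartheta\in\mathbb R$ and by the point $q\in\mathbb R^2$ one unit ahead of its axle. With $x=(q,\vartheta)$,

$$g_1=(\cos\vartheta,\sin\vartheta,0)^T,\qquad g_2=(-\sin\vartheta,\cos\vartheta,1)^T.$$

The space $K$ is spanned by $v=(-\sin\vartheta,\cos\vartheta,-1)^T$, and $\kappa(v)=(1,0)^T$. Thus (C) holds.

Give each vehicle a constant preferred forward speed, so that $f_o=d_i=0$ and $\mu_i=(\mu_{i1},0)^T$. Let $\bar\mu$ be the mean of the $\mu_{i1}$. Write $\hat z_i=\zeta_iv$, so that $\sigma_1=\sum_{i<j}\alpha_{ij}(\zeta_i-\zeta_j)^2$. By (10), the heading is constant and $\dot\zeta_i=-\omega_1\zeta_i/2$. The group speed $\omega_1$ therefore satisfies

$$\omega_1=\bar\mu+\sigma_1/N,\qquad \dot\sigma_1=-\sigma_1(\bar\mu+\sigma_1/N).$$

For every $\sigma_1(0)>0$ it follows that

$$\omega_1(t)\to\max\{\bar\mu,0\}.$$

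Averaging the drifts would predict the speed $\bar\mu$. In the actual limit, a group that prefers to reverse comes to a halt. This happens even for identical vehicles, while their disagreement is only of order $k^{-1/2}$.

### 5.3 Cars with Trailers

A unicycle towing any number of standard trailers has two independent, bracket-generating input fields [21]. Its state space becomes compact when the planar position is taken modulo a lattice. Theorem 1 then gives a static law under which such vehicles, started close together, agree in position and in every angle up to $O(k^{-1/3})$. The drifts may include arbitrary bounded wheel slip. Small distances in the quotient lift uniquely, so the conclusion also holds in the plane, after reducing $\rho_0$ if necessary.

## 6 Conclusion

On compact state spaces, bracket-generating inputs can replace a full-rank coupling matrix in local practical synchronization by high gain. Against persistently unmatched drifts the price is a large input, and every control law must pay it. The curvature that makes synchronization possible also changes the emergent behavior, so the average of the drifts no longer predicts it.

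The results concern undirected graphs and small initial disagreement. The embedding in Theorem 1 is not explicit in general. Directed graphs, general noncompact state spaces, and the exact rates when (C) fails are not settled here.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

(a) Since $\|x_i-x_j\|^2\le2\rho^2/\lambda_2$, Proposition 1 applies while $\rho<\rho_0$. By (3), (4), (6) and the Cauchy–Schwarz inequality,

$$\dot\rho\le\delta+L\rho-\gamma k\rho^3$$

at almost every time at which $0<\rho<\rho_0$. Write $b=b_1+b_2$, where $\gamma kb_1^3=\delta$ and $\gamma kb_2^2=L$. For $\rho\ge b$,

$$\rho^3-b_2^2\rho\ge(\rho-b_2)^3\ge b_1^3+(\rho-b)^3.$$

Hence $\dot\rho\le-\gamma k(\rho-b)^3$ whenever $b<\rho<\rho_0$. This shows that $\rho$ never reaches $\rho_0$, and integration gives (7).

(b) Suppose that (C) fails at $x_0$. By the separation theorem, $0$ lies in the convex hull of the compact set $\{\kappa_{x_0}(v):v\in K(x_0),\ \|v\|=1\}$. Absorbing the weights, we obtain nonzero $v_1,\dots,v_q\in K(x_0)$ with $\sum_j\kappa_{x_0}(v_j)=0$.

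The map $x\mapsto G(x)^T(x-x_0)$ on $M$ has at $x_0$ a surjective derivative with kernel $K(x_0)$. Its zero set therefore contains smooth curves $\varphi_j$ with $\varphi_j(0)=x_0$ and $\varphi_j'(0)=v_j$. Along them,

$$G(x_0)^T(\varphi_j(\tau)-x_0)=-\big(G(\varphi_j(\tau))-G(x_0)\big)^T(\varphi_j(\tau)-x_0)=\tau^2\kappa_{x_0}(v_j)+O(\tau^3).$$

Take a star with unit weights. Place its center, agent $1$, at $x_0$, and its $2q$ leaves at $\varphi_j(\pm\tau)$. Every leaf has $w_i=0$. At the center,

$$w_1=-\sum_jG(x_0)^T\big(\varphi_j(\tau)+\varphi_j(-\tau)-2x_0\big).$$

This is a smooth even function of $\tau$ whose constant and quadratic terms vanish. Thus $w_1=O(\tau^4)$.

Let $f_1(x)=kG(x)R_1w_1$, with $w_1$ frozen at this value, and let all other drifts be zero. The configuration is then an equilibrium. If $\tau$ is a sufficiently small fixed multiple of $k^{-1/4}$, then $\|f_1\|\le1$ and $\rho$ is of exact order $k^{-1/4}$. For large $k$ these equilibria lie below any fixed threshold $\rho_0$, so the exponent $1/3$ fails. $\square$

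### A.2 Proofs of Theorem 1 and Corollary 1

For a vector field $Z$ on $\mathcal M$, let $H_Z(\lambda):=\langle\lambda,Z\rangle$ on $T^*\mathcal M$. Let $\vec Z$ be the generator of the cotangent lift of its flow; in coordinates, $\dot x=Z$ and $\dot\lambda=-DZ^T\lambda$. Direct differentiation gives two facts.

- For any fields $Y$ and $Z$, we have $\vec YH_Z=H_{[Y,Z]}$.
- If $X=\sum_la_lg_l$ with smooth functions $a_l$, then $\vec X$ equals $\Xi_a:=\sum_la_l\vec g_l$ at every covector that annihilates all the $g_l$.

**Lemma 1.** *Let $\mathcal M$ be embedded in $\mathbb R^n$, and let $W$ be the squared dual norm of the induced metric. For $v\in T_x\mathcal M$, let $v^\flat$ be the covector $v^T(\cdot)$. Then $\vec g_lW(v^\flat)=2\kappa_x(v)_l$.*

*Proof.* Let $\phi_t$ be the flow of $g_l$. Fix a basis of $T_x\mathcal M$, and let $P_t$ be the matrix of the form $v\mapsto\|D\phi_t(x)[v]\|^2$. The value of $W$ at the image of $\lambda$ under the lifted flow is $\lambda^TP_t^{-1}\lambda$. For $\lambda=P_0v$, its derivative at $t=0$ is $-v^T\dot P_0v=-2v^TDg_l(x)[v]$. $\square$

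The next lemma is a version of Coron's genericity theorem [16].

**Lemma 2.** *Under the hypotheses of Theorem 1, there is a smooth $a:\mathcal M\to\mathbb R^p$ with the following property. If $X=Ga$ and an integral curve $\lambda(t)$ of $\vec X$ annihilates all the $g_l$ for $t\in[0,1]$, then $\lambda=0$.*

*Proof.* Fix any embedding of $\mathcal M$ in a Euclidean space. Let $\mathcal P$ be the space of $\mathbb R^p$-valued polynomials of degree at most $2m$ on that space. Let $\mathcal P_0$ be the nonempty open subset of those without zeros on $\mathcal M$. For $a\in\mathcal P_0$, the field $X=Ga$ has no zeros.

Let $Z$ be one of the $g_l$ or an iterated bracket of them. Let $O_Z\subset T^*\mathcal M$ be the open set where $H_{[g_l,Z]}\ne0$ for some $l$. Define

$$F_j(\lambda,a):=\Xi_a^{\,j+1}H_Z(\lambda)=\Xi_a^{\,j}\Big(\sum_la_lH_{[g_l,Z]}\Big)(\lambda),\qquad j=0,\dots,2m.$$

By the Leibniz rule, in local coordinates,

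$$F_j=\sum_lD^ja_l[X,\dots,X]\,H_{[g_l,Z]}+(\text{terms involving only derivatives of }a\text{ of order}<j).$$

Fix $(\lambda,a)\in O_Z\times\mathcal P_0$, with $\lambda$ based at $x$, and choose $l$ with $H_{[g_l,Z]}(\lambda)\ne0$. Choose an affine function $\psi$ with $\psi(x)=0$ and $X\psi(x)=1$. Adding $\tau\psi^je_l$ to $a$ leaves $F_0,\dots,F_{j-1}$ unchanged at $\lambda$ and changes $F_j$ by $\tau\,j!\,H_{[g_l,Z]}(\lambda)$. These variations give a triangular Jacobian with nonzero diagonal. Hence $F=(F_0,\dots,F_{2m})$ is a submersion on $O_Z\times\mathcal P_0$.

Its zero set is empty or a manifold of dimension $2m+\dim\mathcal P-(2m+1)<\dim\mathcal P$. The projection of that set to $\mathcal P$ has measure zero. There are countably many $Z$, so we can choose $a\in\mathcal P_0$ outside all these projections.

Now let $\lambda(t)$ be as in the statement. It is an integral curve of $\Xi_a$. If $H_Z$ vanishes along it, so do all the $F_j$. By the choice of $a$, the curve then avoids $O_Z$, which means that every $H_{[g_l,Z]}$ vanishes along it. By induction, $\lambda(t)$ annihilates all right-nested brackets of the $g_l$. These span the tangent space, so $\lambda=0$. $\square$

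*Proof of Theorem 1.* Take $a$ and $X$ from Lemma 2, and let $\Phi_t$ be the flow of $\vec X$. Put

$$S(\lambda):=\sum_lH_{g_l}(\lambda)^2,\qquad W(\lambda):=\int_0^1(1-t)\,S(\Phi_t\lambda)\,dt.$$

The function $W$ is smooth and quadratic on each fiber. It is positive definite by Lemma 2, so it is the squared dual norm of a Riemannian metric. Integration by parts gives

$$\vec XW(\lambda)=-S(\lambda)+\int_0^1S(\Phi_t\lambda)\,dt. \tag{11}$$

Nash's theorem [18] states that every compact smooth Riemannian manifold has a smooth isometric embedding in some $\mathbb R^n$. Let $h$ be such an embedding for this metric. If $v\in K(x)$ is nonzero, then $v^\flat$ annihilates all the $g_l$, so $S(v^\flat)=0$. By Lemma 1, (11) and Lemma 2,

$$2a(x)^T\kappa_x(v)=\Xi_aW(v^\flat)=\vec XW(v^\flat)=\int_0^1S(\Phi_tv^\flat)\,dt>0.$$

This is (C), and Theorem 2(a) completes the proof. $\square$

*Proof of Corollary 1.* Sufficiency follows from Theorem 1. Conversely, suppose that the $g_l$ generate a proper subalgebra. Consider the covectors that annihilate its left-invariant distribution and have unit length for a bi-invariant metric. They form a nonempty compact set. The flow of each $g_l$ consists of right translations that preserve both the distribution and this metric, so the set is invariant under each $\vec g_l$.

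For any embedding, let $v^\flat$ maximize the corresponding $W$ on this set. Then $v$ is a nonzero element of $K$, and $\vec g_lW(v^\flat)=0$ for all $l$. Lemma 1 gives $\kappa(v)=0$. Thus (C) fails, and Theorem 2(b) applies. $\square$

### A.3 Proof of Theorem 3

Let $\psi_i:=Q(f_i-f_1)$, and define

$$\Theta:=\sum_i\psi_i(t,x_1)^T(x_i-x_1).$$

Along (1), we have $\|\frac{d}{dt}\psi_i(t,x_1)\|\le C(1+\|u\|)$. Since $\psi_i(t,x_1)^TG(x_1)=0$, we also have

$$\psi_i^T(\dot x_i-\dot x_1)=\|\psi_i\|^2+\psi_i^T\big(f_i(t,x_i)-f_i(t,x_1)\big)+\psi_i^T\big(G(x_i)-G(x_1)\big)u_i.$$

Together with (8), this gives $\dot\Theta\ge\delta_0^2-C\rho\,(1+\|u\|)$. As $|\Theta|\le C\rho$, averaging over time proves (a).

Under (2), we have $\|u\|^2\le Ck^2\sum_iw_i^TR_iw_i$. The drift term in (3) is at most $C\rho$. Averaging (3) over time proves (b).

Let $\eta>\limsup_{t\to\infty}\rho$; if this limit superior is infinite, (c) is trivial. Parts (a) and (b) and the Cauchy–Schwarz inequality give $c_0\le\eta+\eta\sqrt{C_0k\eta}$. Hence $\eta\ge c_0/2$ or $\eta^3\ge c_0^2/(4C_0k)$, which proves (c). $\square$

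### A.4 Proof of Theorem 4

Extend all maps from $M$ to $\mathbb R^n$ with bounded first and second derivatives. Constants below may depend on $T$ and $\Lambda$, but not on $\epsilon\le1$.

*Step 1: a priori bounds.* By (3) and (9),

$$\tfrac12\tfrac{d}{dt}\rho^2\le C\rho^2+C\epsilon\rho+C\|w\|-\epsilon^{-2}\beta\|w\|^2\le C(\rho^2+\epsilon^2).$$

Hence $\xi_i:=(x_i-s)/\epsilon$ is bounded on $[0,T]$, and so is $z_i=Q(s)\xi_i$.

Along (10), the identity $Q\dot QQ=0$ gives $\frac{d}{dt}\big((I-Q)\hat z_i\big)=-Q\dot Q(I-Q)\hat z_i$. Thus $\hat z_i$ stays in $K(\hat s)$. It follows that

$$\tfrac12\tfrac{d}{dt}\rho(\hat z)^2\le C\big(1+\rho(\hat z)^2\big)-\sigma^T\omega.$$

The last term is bounded above, because its quadratic part in $\sigma$ is negative definite. So the solution of (10) exists on $[0,T]$, with $\hat z$ bounded.

*Step 2: the fast variable.* Put $y_i:=\epsilon^{-1}G(s)^T\xi_i$ and $\Gamma:=G(s)^TG(s)$. Then $y_1=0$ and $\epsilon\|y\|\le C$. Write $\mathcal O$ for any term bounded by $C\epsilon(1+\|y\|)$.

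The component of $\xi_i$ in $\operatorname{im}G(s)$ is $\epsilon G\Gamma^{-1}y_i$, and its component normal to $M$ is $O(\epsilon)$. Therefore $\xi_i=z_i+\mathcal O$. Expanding $G(x_i)$ about $s$ gives

$$kw_i=(\mathcal Ly)_i+\pi_i+\mathcal O,\qquad \pi_i:=\sum_j\alpha_{ij}\,(DG(s)[z_i])^T(z_i-z_j).$$

Evaluate $\mu_i$, $\sigma$ and $\omega$ of (10) at $(t,s,z)$. Since $\sum_i\pi_i=-\sigma$, the right-hand sides of

$$(\mathcal Ly^*)_i=R_i^{-1}(\mu_i-\omega)-\pi_i$$

sum to zero. These equations therefore have a unique solution with $y_1^*=0$. It is a $C^1$ function of $(t,s,z)$, bounded with its derivatives for bounded $z$. Put $\tilde y:=y-y^*$. The total input $\omega_i:=\mu_i(t,x_i)+u_i$ of agent $i$ then satisfies

$$\omega_i=\omega-R_i(\mathcal L\tilde y)_i+\mathcal O. \tag{12}$$

*Step 3: the slow equations.* We have $\dot s=f_o+G\omega_1+\epsilon d_1$, and

$$\dot x_i-\dot s=G(s)(\omega_i-\omega_1)+\epsilon\big(Df_o[\xi_i]+DG[\xi_i]\,\omega_i+d_i-d_1+\mathcal O\big). \tag{13}$$

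Since $Q(s)G(s)=0$,

$$\dot z_i=DQ[\dot s]\,\xi_i+Q\big(Df_o[\xi_i]+DG[\xi_i]\,\omega_i+d_i-d_1\big)+\mathcal O.$$

Both $\|\xi_i-z_i\|$ and $\|\omega_i-\omega\|$ are at most $C(\epsilon+\|\tilde y\|)$, while $\xi$ and $\omega$ are bounded. Hence $(s,z)$ satisfies (10) up to a defect of size at most $C(\epsilon+\|\tilde y\|)$. In particular, $\|\dot s\|+\|\dot z\|\le C(1+\|\tilde y\|)$, and so $\epsilon^2\dot y^*=\mathcal O$.

*Step 4: decay of the fast variable.* Differentiate $\epsilon^2y_i=G(s)^T(x_i-s)$ and use (12) and (13). This gives

$$\epsilon^2\dot{\tilde y}_i=-\Gamma\big(R_i(\mathcal L\tilde y)_i-R_1(\mathcal L\tilde y)_1\big)+\mathcal O.$$

Let $\mathcal V:=\tilde y^T(\mathcal L\otimes\Gamma^{-1})\tilde y$. Because $\tilde y_1=0$, both $\mathcal V$ and $\|\mathcal L\tilde y\|^2$ are comparable to $\|\tilde y\|^2$. Using $\sum_i(\mathcal L\tilde y)_i=0$ and $\epsilon\|\dot s\|\le C$, we obtain

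$$\epsilon^2\dot{\mathcal V}\le-2\beta\|\mathcal L\tilde y\|^2+C\epsilon(1+\|\tilde y\|)\|\tilde y\|\le-2c'\mathcal V+C\epsilon^2$$

for some $c'>0$ and all small $\epsilon$. Therefore

$$\|\tilde y(t)\|\le C\big(\epsilon^{-1}e^{-c't/\epsilon^2}+\epsilon\big). \tag{14}$$

The defect in Step 3 thus has integral $O(\epsilon)$ over $[0,T]$. Gronwall's inequality and $x_i-s=O(\epsilon)$ prove (a).

*Step 5: the infinite horizon.* Enlarge $\mathcal C$ so that it contains a neighborhood of $\mathcal A$, and enlarge $\Lambda$ beyond $1+\max_{\mathcal C}\rho(z)$. Choose $\eta'\le\eta/2$ so that every point within $2\eta'$ of $\mathcal A$ lies in $\mathcal C$ and starts a solution of (10) that stays within $\eta/2$ of $\mathcal A$. Choose $T\ge1$ so that every solution of (10) from $\mathcal C$ is within $\eta'$ of $\mathcal A$ at time $T$.

For large $k$, part (a) keeps $(s,z)$ within $\eta'$ of $(\hat s,\hat z)$ on $[0,T]$. So $(s,z)(T)$ is within $2\eta'$ of $\mathcal A$. By (14), $\xi(T)-z(T)=O(\epsilon)$, and hence $\rho(x(T))\le\Lambda\epsilon$. The hypotheses are reproduced at time $T$. Repeating the argument on the intervals $[jT,(j+1)T]$ keeps $(s,z)$ within $\eta$ of $\mathcal A$ for all $t\ge T$, which proves (b). $\square$
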